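# Push-forward sum-of-squares bounds for superquadratic polynomials: no free lunch under any positive continuous density

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a reference measure $\mu$, Lasserre defines two hierarchies of upper bounds on the minimum of a polynomial $f$. The standard one uses multivariate sum-of-squares densities, and a cheaper one uses the push-forward of $\mu$ by $f$. Slot and Wiedmer show that on $\mathbb R^n$ the cheaper bounds may fail to converge under the Gaussian distribution. We show that no change of measure closes the gap between the two hierarchies. Let $\mu$ have finite moments and a density that is locally bounded above and away from zero, and let $f$ grow faster than $|x|^2$. If the standard bounds converge, then the push-forward error divided by the standard error, at densities of equal degree, tends to infinity. This follows from an explicit inequality between the two errors. For nondegenerate $f$ with positive definite leading form, the inequality is sharp under a large class of measures, and the ratio can diverge arbitrarily slowly. At the other extreme, for $n\ge2$ and any $\omega(r)\to\infty$, we construct one measure under which, for every nonconstant polynomial attaining its minimum, the standard error at level $r$ is $O(\omega(r)/r^2)$ while the push-forward bounds do not converge to the minimum.

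## 1. Introduction

Let $f\in\mathbb R[x]$ be a nonconstant $n$-variate polynomial of degree $d$ that attains its minimum $f_{\min}$ on $\mathbb R^n$. For a probability measure $\mu$ with finite moments, Lasserre [6] bounds $f_{\min}$ from above by

$$\mathrm{ub}(f,\mu)_r:=\min_{\sigma\in\Sigma[x]_{2r}}\Big\{\int f\sigma\,d\mu:\int\sigma\,d\mu=1\Big\},$$

where $\Sigma[x]_{2r}$ consists of the sums of squares of degree at most $2r$. In [7], he proposes to use only densities that are functions of $f$:

$$\mathrm{ub}_\#(f,\mu)_r:=\min_{s\in\Sigma[t]_{2r}}\Big\{\int f\,s(f)\,d\mu:\int s(f)\,d\mu=1\Big\}.$$

This *push-forward bound* depends only on the univariate measure $f_\#\mu$. It needs matrices of size $r+1$, against $\binom{n+r}{r}$ for the standard bound. We denote the two errors by

$$E_r:=\mathrm{ub}(f,\mu)_r-f_{\min},\qquad E_r^\#:=\mathrm{ub}_\#(f,\mu)_r-f_{\min}.$$

As $s(f)\in\Sigma[x]_{2dr}$, we have $E_{dr}\le E_r^\#$. The ratio $E_r^\#/E_{dr}$ is the price of restricting the form of the density while keeping its degree.

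**Compact sets.** For the Lebesgue measure on a compact connected set satisfying a mild geometric condition, Slot and Laurent [10] prove that both errors are $O(\log^2r/r^2)$. They also separate the hierarchies for $x^{2k}$ on $[-1,1]$, $k\ge2$. That separation is caused by the degenerate minimizer.

**The non-compact setting.** Let $\Gamma_\alpha$ have density proportional to $\exp(-\sum_i|x_i|^\alpha)$. The standard bounds converge under $\Gamma_\alpha$ when $\alpha\ge1$ [6, 11]. In the Gaussian case, Gribling, Klep and Kumar [3] obtain the sharp rate $E_r=O(1/r)$; see also [12, Theorem 18.4]. For the push-forward bounds, Slot and Wiedmer prove the following "no free lunch" theorem.

**Theorem 1** ([11]). *Let $n=1$, $\alpha>0$, $\mu=\Gamma_\alpha$ and $f=x^2+x^{2\lceil\alpha\rceil+2}$. Then $\lim_r E_r^\#>0$.*

Here the polynomial is chosen after the measure. In practice $f$ is given, and one may respond with a measure that has lighter tails or is otherwise adapted to $f$. We ask whether such a choice can make the push-forward bounds as accurate as the standard ones.

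### 1.1. Our contributions

**Definition 2.** A probability measure $\mu$ on $\mathbb R^n$ is *admissible* if it has finite moments and a density $w$ such that $w$ and $1/w$ are locally bounded. It gives a *free lunch* for $f$ if $E_r\to0$ and $E_r^\#=O(E_{dr})$.

Any positive continuous probability density with finite moments is admissible. No symmetry, monotonicity or regularity of the tails is required.

We call $f$ *superquadratic* if $f(x)/|x|^2\to\infty$ as $|x|\to\infty$. This holds whenever $d\ge4$ and the leading form of $f$ is positive definite. Our main result rules out a free lunch for all such polynomials.

**Theorem 3** (No free lunch under any admissible measure). *Let $f$ be superquadratic and let $\mu$ be admissible. If $E_r\to0$, then*

$$\lim_{r\to\infty}E_r^\#/E_{dr}=\infty.$$

This follows from a quantitative statement. The function $s\mapsto\min_{|x|=s}f(x)$ is semialgebraic. Hence, for superquadratic $f$, there is a $\kappa>1$ with

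$$\liminf_{|x|\to\infty}f(x)/|x|^{2\kappa}>0.\tag{1}$$

If the leading form is positive definite, we may take $\kappa=d/2$. We record the decay of $w$ by

$$Q(s):=1+\sup_{|x|\le s}\log^+\frac1{w(x)}.$$

**Theorem 4.** *Let $f$ satisfy (1) with $\kappa>1$, and let $\mu$ be admissible. There is a constant $C$ such that, for all $r\ge1$ and $R\ge1$,*

$$\frac1{\sqrt{E_r^\#}}\le C\left(\int_1^R\frac{Q(s)}{s^{1+\kappa}}\,ds+\frac{R^{1-\kappa}}{\sqrt{E_{dr}}}\right).\tag{2}$$

**Corollary 5.** *Suppose in addition that $w(x)\ge c\exp(-C|x|^\alpha)$ for some $\alpha,c,C>0$.*

1. *If $\alpha<\kappa$, then $\lim_rE_r^\#>0$.*
2. *If $\alpha=\kappa$, then $E_{dr}\le C'\exp\big(-c'/\sqrt{E_r^\#}\big)$ for some $c',C'>0$.*
3. *If $\alpha>\kappa$, then $E_{dr}\le C'(E_r^\#)^{(\alpha-1)/(\alpha-\kappa)}$ for some $C'>0$.*

The first case contains Theorem 1. The second gives an exponential separation for quartics with positive definite leading form, under every admissible measure whose density is bounded below by a Gaussian function.

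Next, we show that these results are best possible. Call $f$ *nondegenerate* if it is coercive and its Hessian is positive definite at every global minimizer. Call $\mu$ *regular* if $w(x)\propto\exp(-\phi(\|x\|))$, where

- $\|\cdot\|$ is continuous, positively homogeneous of degree one, and positive away from $0$;
- $\phi$ is continuous on $[0,\infty)$, and $\phi(s)/s^\alpha$ is positive and nondecreasing on $(0,\infty)$ for some $\alpha>0$.

Regular measures are admissible, and they include all $\Gamma_\alpha$.

**Theorem 6** (Sharpness). *Let $\mu$ be regular and set $a_k:=\phi^{-1}(k)$. Let $f$ be nondegenerate of degree $d=2\kappa\ge4$, with positive definite leading form. Then*

$$\frac1{\sqrt{E_r}}\asymp\sum_{k=1}^r\frac1{a_k},\qquad\frac1{\sqrt{E_r^\#}}\asymp\sum_{k=1}^r\frac1{a_k^{\kappa}}\asymp\sum_{k=1}^r\big(k^2E_k\big)^{-d/4}.\tag{3}$$

*After optimizing over $R$, the two sides of (2) have the same order. Moreover, for any positive sequence $\omega(r)\to\infty$, there is a regular measure under which $E_r\to0$ and $E_r^\#/E_{dr}=O(\omega(r))$ for all such $f$.*

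So the conclusion of Theorem 3 cannot be strengthened to any fixed rate of divergence. Formula (3) also expresses the push-forward error in terms of the standard errors alone. For a Gaussian and $d=4$, it gives $E_r\asymp1/r$ and $E_r^\#\asymp1/\log^2r$.

The growth condition in Theorem 3 cannot be replaced by $d\ge4$. For nondegenerate convex polynomials it is exactly the right condition.

**Theorem 7.** *Let $f$ be convex and nondegenerate. The following are equivalent:*

1. *some admissible measure gives a free lunch for $f$;*
2. *$f$ is not superquadratic;*
3. *$f$ is quadratic on some line through its minimizer.*

For example, $x_1^2+x_2^2+x_2^4$ admits a free lunch, while $x_1^2+x_2^2+x_1^4+x_2^4$ does not.

Finally, we determine how large the gap can be.

**Theorem 8** (The largest gap). *Let $n\ge2$ and let $\omega(r)\to\infty$ be a positive sequence. There is an admissible measure on $\mathbb R^n$ such that, for every nonconstant polynomial $f$ attaining its minimum,*

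$$E_r=O\big(\omega(r)/r^2\big)\qquad\text{and}\qquad\lim_{r\to\infty}E_r^\#>0.$$

*The factor $\omega(r)$ is needed: $r^2E_r\to\infty$ for every admissible measure and every nondegenerate $f$.*

### 1.2. High-level approach and related work

**Improving a push-forward density.** The proof of Theorem 1 compares $f_\#\mu$ with an explicit weight. For a general admissible measure we have no such model, so we compare the two programs directly.

An optimal push-forward density is $p(f)^2$, where $p$ is real-rooted. Suppose that $p$ has $m$ roots below $U^2$. The set $\{f\le U^2\}$ has radius $O(U^{1/\kappa})$, and a polynomial in $x$ of degree $m$ can localize on it at scale $U^{1/\kappa}/m$. We replace the factors of $p(f)$ belonging to small roots by such a polynomial, and keep the other factors. Far from the minimizer, the new density is pointwise smaller than the old one. This is why we need no information on the tails of $\mu$.

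**Counting roots.** To show that a small value of $E_r^\#$ forces $p$ to have many roots, we use the Poisson integral. This is the classical argument behind the logarithmic integral criteria of Krein and Akhiezer; see the survey [9].

**Other ingredients.** The link between the bounds and roots of orthogonal polynomials comes from [2, 7]. Localization by Chebyshev-type needle polynomials is standard, and is used for these hierarchies in [10].

Smallest roots have been studied for smooth exponential weights on the half-line in [8]. For determinate measures that vary regularly at the endpoint, they are described in terms of the Christoffel function in [4, Theorem 1.9]. These works concern one univariate measure and do not compare the two hierarchies.

Our upper bounds in Theorem 6 use a quantitative form of Carleman's condition. Related approximation results are due to Koehler and Wu [5]. We give a direct construction of the approximation we need.

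### 1.3. Notations

We write $|x|$ for the Euclidean norm. Positive constants $c,C$ may change from line to line. They may depend on $f$, $\mu$ and other fixed data, but never on $r$ or $R$. We write $A\asymp B$ if $cB\le A\le CB$.

In the proofs we assume $f_{\min}=0$, fix a minimizer $x^*$, and set $\nu:=f_\#\mu$. Then $E_r$ is the minimum of $\int fq^2d\mu/\int q^2d\mu$ over nonzero $q$ of degree at most $r$. Both error sequences are positive, nonincreasing, and at most $E_0=\int f\,d\mu$.

We use the following estimate repeatedly. Let $G\ge0$ be $\mu$-integrable, with $G(x)\le C|x-x^*|^j$ for $|x-x^*|\le1$. If $2K>n+j$ and $S\ge1$, then

$$\int G(x)\,(1+S|x-x^*|)^{-2K}d\mu(x)\le CS^{-n-j}.\tag{4}$$

Indeed, $w$ is bounded on the unit ball around $x^*$, and the complement contributes at most $S^{-2K}\int G\,d\mu$. In particular, (4) holds for $G=f$ and $j=2$.

## 2. The push-forward bounds lose an unbounded factor for superquadratic polynomials

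In this section we prove Theorems 3 and 4 and Corollary 5. We begin by describing the optimal push-forward density.

Let $0<t_0<\dots<t_r$ be the roots of the orthogonal polynomial of degree $r+1$ for $\nu$. Then $E_r^\#=t_0$; see [2, 7] or [10, Section 1.3]. Set

$$\varepsilon:=E_r^\#,\qquad p(t):=\prod_{k=1}^r(1-t/t_k).$$

Orthogonality gives $\int(t-\varepsilon)p^2d\nu=0$. By Markov's inequality, at least half the mass of $p^2\nu$ lies in $[0,2\varepsilon]$. On that interval every factor of $p$ has modulus at most one. Therefore

$$|p|\le1\ \text{ on }[0,2\varepsilon],\qquad\int t\,p(t)^2\,d\nu(t)\le2\varepsilon\,\nu([0,2\varepsilon]).\tag{5}$$

No growth assumption on $f$ is needed for (5).

We use three classical estimates, which we prove in Appendix A.

**Lemma 9.** *Let $H\ge0$ be measurable on $[0,\infty)$, with $H\le h$ on $[0,1]$ and $I:=\int_1^\infty H(u)u^{-2}du<\infty$. For every complex polynomial $P$, $y>0$ and $\gamma\in\{0,1\}$,*

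$$|P(iy)|^2\le y^{-1-\gamma}e^{h+yI}\int_{\mathbb R}|P(u)|^2|u|^\gamma e^{-H(|u|)}du.$$

**Lemma 10.** *Let $f$ be coercive with $f_{\min}=0$, and let $V(t)$ be the volume of $\{f\le t\}$. For every measurable $\Phi\ge0$,*

$$\int_{\mathbb R^n}\Phi(f(x))\,dx\ge\frac1{d^2}\int_0^\infty\Phi(t)\frac{V(t)}t\,dt.$$

**Lemma 11.** *Fix an integer $K\ge1$. For real $D\ge1$ and $\rho>0$, set $S:=D/\rho$. There is a polynomial $\chi$ of degree at most $D$ such that*

- *$\chi(x)\ge2^{-K}$ if $|x-x^*|\le1/(2S)$;*
- *$|\chi(x)|\le C_K(1+S|x-x^*|)^{-K}$ if $|x-x^*|\le\rho$;*
- *$|\chi(x)|\le(2|x-x^*|/\rho)^D$ if $|x-x^*|\ge\rho$.*

For the rest of this section, $f$ and $\mu$ are as in Theorem 4. By (1), there is an $L\ge1$ such that

$$u\ge1\text{ and }f(x)\le u^2\quad\Longrightarrow\quad\max\{|x|,|x-x^*|\}\le Lu^{1/\kappa}.\tag{6}$$

Let $N(u)$ be the number of roots of $p$ in $[0,u^2]$. The central lemma bounds this number in terms of the *standard* error.

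**Lemma 12.** *For all $r\ge1$ and $u\ge1$, we have $N(u)\le Cu^{1/\kappa}/\sqrt{E_{dr}}$.*

We first deduce the theorems, and prove Lemma 12 at the end of the section.

*Proof of Theorem 4.* Set $T:=E_{dr}^{-1/2}$, so that $T\ge\varepsilon^{-1/2}\ge c$. Let $P(u):=p(u^2)$.

**Step 1: a weighted norm of $P$ is small.** Put $H_0(u):=Q(L\max\{1,u\}^{1/\kappa})$. By (6), $w(x)\ge\exp(-H_0(\sqrt{f(x)}))$. So (5) and Lemma 10 give

$$2\varepsilon\,\nu([0,2\varepsilon])\ge\int f\,p(f)^2e^{-H_0(\sqrt f)}dx\ge\frac{V(2\varepsilon)}{d^2}\int_{2\varepsilon}^\infty p(t)^2e^{-H_0(\sqrt t)}dt.$$

The density $w$ is bounded on the compact set $\{f\le2E_0\}$, so $\nu([0,2\varepsilon])\le CV(2\varepsilon)$. We cancel $V(2\varepsilon)$ and use $|p|\le1$ on $[0,2\varepsilon]$ to obtain

$$\int_{\mathbb R}P(u)^2|u|e^{-H_0(|u|)}du=\int_0^\infty p(t)^2e^{-H_0(\sqrt t)}dt\le C\varepsilon.\tag{7}$$

**Step 2: $P$ grows slowly.** For $u\ge1$ and $\tau>0$,

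$$\log\Big|1-\frac{u^2}\tau\Big|-\int_0^1\log\Big|1-\frac t\tau\Big|\,dt\le C\log\Big(1+\frac{u^2}{\max\{1,\tau\}}\Big).\tag{8}$$

Indeed, for $\tau\le2$ the left side equals $\log|\tau-u^2|-\int_0^1\log|\tau-t|\,dt\le\log(1+u^2)+2$. For $\tau>2$ it is at most $\log(1+u^2/\tau)+2/\tau$.

By (7) and Jensen's inequality, $\int_0^1\log|p(t)|\,dt\le C$. Summing (8) over $\tau=t_1,\dots,t_r$ and applying Lemma 12 gives

$$\log|P(u)|\le C+C\int_1^\infty\frac{2u^2N(s)}{s(s^2+u^2)}\,ds\le CTu^{1/\kappa}.$$

Thus $P(u)^2\le\exp(C_1Tu^{1/\kappa})$ for $u\ge1$, with a fixed constant $C_1$.

**Step 3: combining the estimates.** Let $U:=\max\{1,(R/L)^\kappa\}$, and define

$$H(u):=\begin{cases}H_0(u),&u\le U,\\(C_1+1)Tu^{1/\kappa},&u>U.\end{cases}$$

We have $\int_0^\infty u\exp(-Tu^{1/\kappa})\,du=CT^{-2\kappa}\le C\varepsilon$. Hence Steps 1 and 2 yield

$$\int_{\mathbb R}P(u)^2|u|e^{-H(|u|)}du\le C\varepsilon.$$

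Substituting $s=Lu^{1/\kappa}$ on $[1,U]$, and using $\kappa>1$ on $(U,\infty)$, we find

$$I:=\int_1^\infty\frac{H(u)}{u^2}\,du\le C\Big(\int_1^R\frac{Q(s)}{s^{1+\kappa}}\,ds+TR^{1-\kappa}\Big).$$

Apply Lemma 9 with $\gamma=1$, $h=Q(L)$ and $y=1/I$. Since $P(iy)=p(-y^2)\ge1$, it gives $1\le CI^2\varepsilon$. This is (2). ∎

*Proof of Theorem 3.* If $\lim_rE_r^\#>0$, the claim follows from $E_{dr}\to0$. Otherwise, fix $R$, multiply (2) by $\sqrt{E_r^\#}$ and let $r\to\infty$. This gives

$$\liminf_{r\to\infty}\sqrt{E_r^\#/E_{dr}}\ge R^{\kappa-1}/C.$$

The constant does not depend on $R$, so we may let $R\to\infty$. ∎

*Proof of Corollary 5.* We have $Q(s)\le Cs^\alpha$ for $s\ge1$. If $\alpha<\kappa$, let $R\to\infty$ in (2). Otherwise take $R=1+T^{1/(\alpha-1)}$, where $T=E_{dr}^{-1/2}\ge c$. The right side of (2) is then at most $C\log(2+T)$ if $\alpha=\kappa$, and at most $CT^{(\alpha-\kappa)/(\alpha-1)}$ if $\alpha>\kappa$. ∎

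*Proof of Lemma 12.* Let $M:=\max_{u\ge1}N(u)/u^{1/\kappa}$, attained at $u=U$, and let $m:=N(U)=MU^{1/\kappa}$. We must show that $E_{dr}\le C/M^2$. Since $E_{dr}\le E_0$, we may assume that $M$ exceeds any fixed constant.

Write $p=p_1p_2$, where $p_1$ is the product of the factors $1-t/t_k$ with $t_k\le4U^2$. Take $\chi$ from Lemma 11 with

$$K=n+2,\qquad D=m,\qquad\rho=3LU^{1/\kappa},\qquad\text{so that}\quad S=\frac M{3L}.$$

Our test polynomial is $q:=\chi\cdot p_2(f)$. Its degree is at most $m+d(r-m)\le dr$.

**The region $f\le8U^2$.** Here $|p_2(f)|\le1$, and $|x-x^*|\le\rho$ by (6). So (4) gives

$$\int_{f\le8U^2}fq^2d\mu\le CS^{-n-2}.$$

**The region $f>8U^2$.** Write $f(x)=v^2U^2$ with $v>\sqrt8$. Every factor of $p_1(f(x))$ has modulus at least one, and $m$ of them have modulus at least $v^2-1$. Hence $|p_1(f(x))|\ge(v^2/2)^m$.

By (6), $|x-x^*|\le v\rho/3$, so $|\chi(x)|\le Cv^m$. We obtain the pointwise bound

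$$q(x)^2\le C(2/v)^{2m}p(f(x))^2\le C2^{-m}p(f(x))^2.$$

By (5) and $m\ge M$, this region contributes at most $C2^{-M}\le CS^{-n-2}$ to $\int fq^2d\mu$.

**The normalization.** By the definition of $M$,

$$\sum_{k\ge1:\,t_k>1}\frac1{t_k}\le\int_1^\infty\frac{2N(u)}{u^3}\,du\le2M.$$

If $|x-x^*|\le1/(2S)$, then $f(x)\le C/M^2$. For large $M$ it follows that $p_2(f(x))\ge1-2Mf(x)\ge1/2$. As $w$ is bounded below near $x^*$, we get $\int q^2d\mu\ge cS^{-n}$. Therefore $E_{dr}\le CS^{-2}\le C/M^2$. ∎

## 3. The inequality is sharp, and the growth condition is needed

We prove Theorems 6 and 7 using one upper bound and one lower bound. In both lemmas $\mu$ is admissible. Note that a nondegenerate polynomial $g$ with minimum $0$ has a finite zero set $Z$, and satisfies $g(x)\ge c\min\{1,\operatorname{dist}(x,Z)^2\}$.

**Lemma 13.** *Let $g$ be nondegenerate with minimum $0$, and suppose that $f\ge0$ vanishes at the zeros of $g$. For each $r\ge1$ there is a nonzero univariate polynomial $\pi$ of degree at most $r$ with*

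$$\frac{\int f\,\pi(g)^2d\mu}{\int\pi(g)^2d\mu}\le C\left(\sum_{k=1}^r\Big(\int g^{2k}d\mu\Big)^{-1/(4k)}\right)^{-2}.$$

**Lemma 14.** *Let $f$ be nondegenerate, with set of minimizers $Z$. Let $v$ be a unit vector. Let $H\ge1$ be nondecreasing, with $w(x+sv)\ge e^{-H(|s|)}$ for all $s\in\mathbb R$ whenever $\operatorname{dist}(x,Z)\le1$. Then, for all $r\ge1$ and $R\ge1$,*

$$\frac1{\sqrt{E_r}}\le C\Lambda,\qquad\text{where}\quad\Lambda:=\int_1^R\frac{H(s)}{s^2}\,ds+\frac{H(R)+r}R.$$

*Proof of Theorem 6.* Write $A_\beta(r):=\sum_{k\le r}a_k^{-\beta}$. Since $a_k$ increases, $A_\beta(jr)\le jA_\beta(r)$ for integers $j\ge1$. It suffices to consider large $r$.

**Upper bounds on the errors.** For $s\ge a_k$ we have $\phi(s)\ge k(s/a_k)^\alpha$. Hence, for fixed $j$,

$$(s/a_k)^{jk}e^{-\phi(s)/2}\le C_j^k\qquad(s\ge0).$$

It follows that $\int\|x\|^{jk}d\mu\le C\,C_j^ka_k^{jk}$. We apply Lemma 13 with $g=f$ and with $g=|x-x^*|^2$, and obtain

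$$(E_r^\#)^{-1/2}\ge cA_\kappa(r),\qquad E_{2r}^{-1/2}\ge cA_1(r).\tag{9}$$

**Lower bounds on the errors.** Set $H(s):=C_0+\phi(C_0\max\{1,s\})$. For large $C_0$, this function dominates $Q$ and satisfies the hypothesis of Lemma 14.

Choose $R:=a_r/C_0$. For $s\le R$ we have $\phi(C_0s)\le1+\#\{k\le r:a_k<C_0s\}$. Integrating term by term gives

$$\int_1^R\frac{H(s)}{s^{1+\beta}}\,ds\le CA_\beta(r)\qquad(\beta\in\{1,\kappa\}).$$

Also $(H(R)+r)/R\le Cr/a_r\le CA_1(r)$. So Lemma 14 gives $E_r^{-1/2}\le CA_1(r)$. For the same $R$, the right side of (2) is therefore at most

$$C\big(A_\kappa(r)+a_r^{1-\kappa}A_1(r)\big)\le CA_\kappa(r).$$

Together with (9) and Theorem 4, this proves the first two estimates in (3) and the sharpness of (2).

**Conclusion.** Monotonicity of $a_k$ and Hardy's inequality give

$$A_\kappa(r)\le\sum_{k=1}^r\Big(\frac{A_1(k)}k\Big)^\kappa\le\Big(\frac\kappa{\kappa-1}\Big)^\kappa A_\kappa(r),$$

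which is the last estimate in (3).

Since $A_1(r)\le a_r^{\kappa-1}A_\kappa(r)$, we also have $E_r^\#/E_{dr}\le Ca_r^{d-2}$. Given $\omega$, choose a convex, strictly increasing $\phi$ with $\phi(0)=0$ that grows so fast that $a_r\le\log\omega(r)$ for large $r$. The resulting measure is regular with $\alpha=1$, and $a_r^{d-2}=O(\omega(r))$ for every $d$. Convexity gives $a_k\le ka_1$, so $E_r\to0$ by (3). ∎

*Proof of Theorem 7.* We may assume $x^*=0$. The implication $1\Rightarrow2$ is Theorem 3.

To prove $2\Rightarrow3$, suppose that $f$ is quadratic on no line through $0$. Then its homogeneous components $f_3,\dots,f_d$ have no common zero on the unit sphere. We use a standard estimate for convex polynomials (cf. [1]). For $|v|=1$ and $s\ge1$, convexity and the equivalence of norms on polynomials of degree at most $d$ give

$$f(sv)=\max_{0\le\theta\le1}|f(\theta sv)|\ge c\sum_j|f_j(v)|s^j\ge cs^3.$$

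So $f$ is superquadratic.

To prove $3\Rightarrow1$, suppose that $f$ is quadratic on $\mathbb Rv$, where $|v|=1$. Take $w\propto e^{-f}$. This is admissible, because $f(x)\ge c|x|-C$. We have

$$\int f^{2k}d\mu\le C\sup_{t\ge0}t^{2k}e^{-t/2}\le C(4k)^{2k},$$

so Lemma 13 gives $E_r^\#\le C/r$. For $|x|\le1$, convexity gives

$$f(x+sv)\le\tfrac12f(2x)+\tfrac12f(2sv)\le C(1+s^2).$$

Lemma 14 with $H(s)=C(1+s^2)$ and $R=\sqrt r$ now yields $E_r\ge c/r$. Hence $E_r^\#\asymp E_{dr}\asymp1/r$. ∎

It remains to prove the two lemmas.

*Proof of Lemma 13.* Put $u:=\sqrt g$, $m_k:=\|u^k\|_{L^4(\mu)}$ and $b_k:=m_k/m_{k-1}$. By Cauchy–Schwarz, $b_k$ is nondecreasing. Let $B:=\sum_{k\le r}1/b_k$. Carleman's inequality gives

$$\sum_{k=1}^r\Big(\int g^{2k}d\mu\Big)^{-1/(4k)}=\sum_{k=1}^r(b_1\cdots b_k)^{-1/k}\le3B.$$

It therefore suffices to achieve the ratio $C/B^2$. We may assume that $B$ is large, since otherwise $\pi=1$ works.

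**Step 1: approximating exponentials.** Let $\mathcal J$ be the set of powers of two in $[\sqrt B,r]$. It is nonempty for large $B$, because $B\le r/b_1$. Set

$$\xi_j:=\frac j{6b_{2j}},\qquad\tau:=\sum_{j\in\mathcal J}\xi_j.$$

The intervals $[2j,4j)$, $j\in\mathcal J$, cover $[4\sqrt B,r]$, so $12\tau\ge B-4\sqrt B/b_1$. The intervals $(j,2j]$ are disjoint, so $6\tau\le\sum_{k\le2r}1/b_k\le2B$. Thus $\tau\asymp B$.

Let $\mathcal T_j(z)$ be the Taylor polynomial of $e^{iz}$ of degree $j-1$. For real $z$, its error is at most $|z|^j/j!\le(3|z|/j)^j$. Hence, for $\theta\in[-1,1]$,

$$\Big|\prod_{j\in\mathcal J}\mathcal T_j(\theta\xi_ju)-e^{i\theta\tau u}\Big|\le\Delta:=\prod_{j\in\mathcal J}\Big(1+\Big(\frac u{2b_{2j}}\Big)^j\Big)-1.$$

Consider a subset $\mathcal M\subseteq\mathcal J$ with sum $\ell$. For each $j\in\mathcal M$, the elements of $\mathcal M$ up to $j$ sum to less than $2j$. Therefore $m_\ell=b_1\cdots b_\ell\le\prod_{j\in\mathcal M}b_{2j}^j$. Expanding $\Delta$ gives

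$$\|\Delta\|_{L^4(\mu)}\le\prod_{j\in\mathcal J}(1+2^{-j})-1\le C2^{-\sqrt B}.$$

**Step 2: averaging.** Fix a smooth even probability density $\psi$ supported in $[-1,1]$, and let $F(z):=\int\psi(\theta)e^{i\theta z}d\theta$. Then $F\ge1/2$ on $[-1,1]$, and $F$ decays faster than any power on $\mathbb R$.

The average $\int\psi(\theta)\prod_j\mathcal T_j(\theta\xi_ju)\,d\theta$ is a real even polynomial in $u$ of degree at most $2r$. Write it as $\pi(u^2)$. Then $|\pi(g)-F(\tau u)|\le\Delta$.

Near each zero of $g$, the function $u$ is comparable to the distance to that zero. Away from the zeros it is bounded below. Applying (4) at each zero, we find

$$\int fF(\tau u)^2d\mu\le C\tau^{-n-2},\qquad\int F(\tau u)^2d\mu\ge c\tau^{-n}.$$

By Cauchy–Schwarz, $\int(1+f)\Delta^2d\mu\le C4^{-\sqrt B}$. So for large $B$, both estimates also hold with $\pi(g)$ in place of $F(\tau u)$. Their quotient is at most $C/B^2$. ∎

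*Proof of Lemma 14.* Note that $\Lambda\ge1$. Let $q\ne0$ have degree at most $r$. Fix $x$ with $\operatorname{dist}(x,Z)\le1$, and put

$$P(s):=q(x+sv),\qquad W:=\int_{\mathbb R}P(s)^2w(x+sv)\,ds.$$

Then $\int_{-R}^RP^2\le e^{H(R)}W$. The Legendre polynomial of degree $k$ has modulus at most $(2|z|)^k$ for real $|z|\ge1$. Expanding $P$ in Legendre polynomials on $[-R,R]$ and using Cauchy–Schwarz, we get

$$P(s)^2\le R^{-1}(4|s|/R)^{2r}e^{H(R)}W\qquad(|s|\ge R).$$

Let $\widetilde H:=H$ on $[0,R]$, and $\widetilde H(s):=H(R)+(2r+2)\log(4s/R)$ for $s>R$. Then

$$\int_{\mathbb R}P(s)^2e^{-\widetilde H(|s|)}ds\le2W,\qquad\int_1^\infty\frac{\widetilde H(s)}{s^2}\,ds\le C\Lambda.$$

Reflect the roots of $P$ that lie in the upper half-plane across the real axis. This gives a polynomial $\widetilde P$ with $|\widetilde P|=|P|$ on $\mathbb R$, and $|P(0)|\le|\widetilde P(iy)|$ for $y>0$. Lemma 9 with $\gamma=0$ and $y=1/\Lambda$ yields

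$$q(x)^2\le C\Lambda\int_{\mathbb R}(q^2w)(x+sv)\,ds.$$

Integrate this over the balls of radius $\delta\le1$ around the finitely many points of $Z$. By Fubini's theorem,

$$\int_{\operatorname{dist}(x,Z)\le\delta}q^2d\mu\le C\Lambda\delta\int q^2d\mu.$$

For $\delta=c/\Lambda$ with $c$ small, at least half the mass of $q^2\mu$ lies outside these balls. There $f\ge c\delta^2$, so $E_r\ge c/\Lambda^2$. ∎

## 4. The push-forward bounds can fail for every nonconstant polynomial

In this section we prove Theorem 8. Its last assertion follows from Lemma 14, which applies with $H(s)=Q(s+C)$. Indeed, the lemma gives $\limsup_r(r^2E_r)^{-1/2}\le C/R$ for every fixed $R$.

For the construction, we place heavy tails in very thin tubes around countably many lines. A multivariate density can suppress each tube with one linear factor. A density of the form $s(f)$ sees only the push-forward of the tubes, which is heavy-tailed.

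**The measure.** Choose nondecreasing positive integers $J(r)\to\infty$ with $J(r)^2\le\min\{\omega(r),r\}$ for large $r$. Then choose $\eta_m\in(0,2^{-m}]$ such that

$$\eta_m\le e^{-r^2}\quad\text{whenever }m>J(r).\tag{10}$$

This is possible because each $m$ is subject to only finitely many conditions.

Let $v_1,v_2,\dots$ be dense in the unit sphere. As $n\ge2$, we can choose $z_j\perp v_j$ with $|z_j|=2^j$. For $m\ge2^j$, define the cylinder

$$Y_{j,m}:=\{z_j+y+sv_j:\ y\perp v_j,\ |y|\le\eta_m,\ m\le s\le m+3\}.$$

Let $B_m$ be the open ball of radius $m$ around the origin, and let $\mathcal U_A$ be the uniform probability measure on a set $A$. We take

$$\mu\ \propto\ \sum_{m\ge1}e^{-\sqrt m}\Big(\eta_m\,\mathcal U_{B_m}+\sum_{j\ge1:\,2^j\le m}\eta_j\,\mathcal U_{Y_{j,m}}\Big).\tag{11}$$

The $m$-th bracket has at most $m$ terms, has mass at most $2$, and is supported in $B_{6m}$. So all moments are finite. Since $Y_{j,m}$ misses $B_m$, each bounded set meets only finitely many cylinders. The balls contribute a bounded density that is locally bounded below. Hence $\mu$ is admissible.

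Now fix a nonconstant $f$ with $f_{\min}=f(x^*)=0$.

**The standard bounds.** Let $r$ be large, write $J=J(r)$, and set

$$h_J(x):=\prod_{j=1}^J\big(1-4^{-j}\langle x,z_j\rangle\big),\qquad\Pi(x):=\prod_{j\ge1}\big(1+2^{-j}|x|\big).$$

Then $|h_J|\le\Pi\le\exp(C\log^2(2+|x|))$, so $f\Pi^2$ is $\mu$-integrable. On $Y_{j,m}$ with $j\le J$, the $j$-th factor has modulus at most $\eta_m$. Thus

$$|h_J|\le\eta_m\Pi\quad\text{on }Y_{j,m}\qquad(j\le J).\tag{12}$$

Fix $J_0$ with $2^{J_0}\ge4(|x^*|+1)$, and let $\ell\ge0$ be the order of vanishing of $h_{J_0}$ at $x^*$. For $J\ge J_0$ and $|x-x^*|\le1$, the product of the factors with $J_0<j\le J$ lies in $[1/2,2]$.

Take $\chi$ from Lemma 11 with $K=n+\ell+2$, $D=r/2$ and $\rho=6J+|x^*|$. Then $S\asymp r/J$. The polynomial $q:=h_J\chi$ has degree at most $r$, and

$$\int q^2d\mu\ge c\int_{|x-x^*|\le1/(2S)}h_{J_0}^2\,dx\ge cS^{-n-2\ell}.$$

We split $\int fq^2d\mu$ according to the index $m$ in (11).

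The terms with $m\le J$ are supported within distance $\rho$ of $x^*$. Apply (4) with $G=fh_J^2$ and $j=2\ell+2$; its hypotheses hold uniformly in $J$. These terms contribute at most $CS^{-n-2\ell-2}$.

Each term with $m>J$ carries a factor at most $e^{-r^2}$, by (10). For the ball this factor is $\eta_m$. For a cylinder with $j>J$ it is $\eta_j$. For a cylinder with $j\le J$ it comes from (12). On $B_{6m}$ we have $f\chi^2\le(Cm)^{r+d}$. So these terms contribute at most

$$Ce^{-r^2}\sum_{m\ge1}m\,e^{-\sqrt m}(Cm)^{r+d}e^{C\log^2(2+m)}\le e^{-r^2}(Cr)^{Cr}.$$

This is eventually smaller than any fixed power of $1/r$. We conclude that $E_r\le CS^{-2}\le C\omega(r)/r^2$.

**The push-forward bounds.** We have $d\ge2$, and the leading form $f_d$ is nonnegative and nonzero. Choose $j$ with $f_d(v_j)>0$. For $y\perp v_j$ with $|y|\le1$, set $g_y(s):=f(z_j+y+sv_j)$. The leading coefficient of $g_y$ is $f_d(v_j)$, and its other coefficients are polynomials in $y$. Hence, uniformly in $y$ and for large $s$,

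$$g_y'(s)\asymp s^{d-1},\qquad|g_y(s)-g_0(s)|\le C|y|s^{d-1}.$$

For large $m$ and $|y|\le\eta_m$, it follows that

$$g_y([m,m+3])\supseteq[g_0(m+1),g_0(m+2)].$$

On the latter interval, the cylinder $Y_{j,m}$ therefore contributes at least $ce^{-\sqrt m}m^{1-d}$ to the density of $\nu$. These intervals cover a half-line, and their points satisfy $t\asymp m^d$. So there is a $t_*\ge1$ such that $\nu$ has density at least $\exp(-Ct^{1/4})$ on $[t_*,\infty)$.

Let $p$ be as in (5). Put $P(u):=p(t_*+u^2)$ and $H(u):=C(t_*+u^2)^{1/4}$, so that $\int_1^\infty H(u)u^{-2}du<\infty$. Lemma 9 with $\gamma=1$ and $y=\sqrt{t_*}$ gives

$$1=p(0)^2=|P(i\sqrt{t_*})|^2\le C\int_{t_*}^\infty p^2d\nu\le C\int t\,p^2d\nu\le2CE_r^\#.$$

The constant does not depend on $r$. This completes the proof of Theorem 8. ∎

## 5. Discussion

For superquadratic polynomials, the separation found in [11] persists under every admissible measure for which the standard bounds converge. The measure determines only its size, which ranges from an arbitrarily slowly growing factor to the gap of Theorem 8.

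**Extensions and limitations.**

- Unbounded support is essential in Theorem 3. Let $f$ be nondegenerate, and let $\mu$ be uniform on a ball containing all points within distance $2$ of its minimizers. The proofs of Lemma 13 and of Lemma 14 with $R=1$ use pointwise bounds on $w$ only at such points. They give $E_r^\#\asymp E_{dr}\asymp r^{-2}$.
- Theorem 3 compares densities of equal degree. In the setting of Theorem 6 we have $E_r\asymp E_{dr}$, so the conclusion also holds at equal levels. We do not claim this for general admissible measures.
- Theorem 7 decides the existence of a free lunch for nondegenerate convex polynomials. We leave this question open for nonconvex polynomials that are not superquadratic.

## Appendix A. Proofs of Lemmas 9, 10 and 11

*Proof of Lemma 9.* We may assume $P\ne0$. Let $\lambda_y$ be the probability measure with density $y/(\pi(u^2+y^2))$. For $z\in\mathbb C$, the Poisson formula gives

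$$\int\log|u-z|\,d\lambda_y(u)\ge\log|iy-z|,$$

with equality for real $z$. Hence $\int\log|P|\,d\lambda_y\ge\log|P(iy)|$ and $\int\log|u|\,d\lambda_y=\log y$. Also $\int H(|u|)\,d\lambda_y\le h+yI$. By Jensen's inequality,

$$|P(iy)|^2y^\gamma e^{-h-yI}\le\int|P(u)|^2|u|^\gamma e^{-H(|u|)}d\lambda_y(u).$$

The density of $\lambda_y$ is at most $1/y$, which gives the claim. ∎

*Proof of Lemma 10.* By Fubini's theorem, it suffices to treat the restriction $g$ of $f$ to a line, with $V(t)$ replaced by the length of $\{g\le t\}$. The polynomial $g$ is nonnegative and coercive, and

$$\int_{\mathbb R}\Phi(g(s))\,ds=\int_0^\infty\Phi(t)\sum_{s:\,g(s)=t}\frac1{|g'(s)|}\,dt.$$

If $t$ is not a critical value of $g$, then $\{g\le t\}$ is a finite disjoint union of compact intervals, at whose endpoints $g=t$. On such an interval of length $\ell$ we have $0\le g\le t$. Markov's polynomial inequality then gives $|g'|\le d^2t/\ell$ on it. So the sum is at least the total length of these intervals divided by $d^2t$. ∎

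*Proof of Lemma 11.* Let $m$ be the largest odd integer with $K(m-1)\le D$. Then $D/(2K)\le m\le2D$. The function

$$g(s):=\frac{\sin(m\arcsin s)}{ms}$$

equals $\pm T_m(s)/(ms)$, where $T_m$ is the Chebyshev polynomial. It is thus an even polynomial of degree $m-1$. It satisfies

- $g(s)\ge2/\pi$ for $|s|\le1/m$;
- $|g(s)|\le\min\{1,1/(m|s|)\}$ for $|s|\le1$;
- $|g(s)|\le(2|s|)^{m-1}$ for $|s|\ge1$.

So $\chi(x):=g(|x-x^*|/\rho)^K$ is a polynomial of degree $K(m-1)\le D$ with the three required properties. ∎
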